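# The longest step of a sub-predictor for the 1D heat equation: bounds and sharp asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a delay one sub-predictor can bridge in finite-dimensional observer-based control of the 1D heat equation, when its gain and the number of modes it corrects are free. The answer gives the least length of a chain of identical sub-predictors with scalar innovations, for designs that remain stable for all large observer dimensions. Let $a>0$ be the sum of the reaction coefficient and the required decay rate. We prove that the step is always shorter than $3/a$. For a sensor that sees every mode, we find the asymptotics of the longest step as $a\to\infty$. Suppose that the ratio of corrected modes to slow modes (those whose decay must be improved) tends to $\beta$. For $\beta<\sqrt3$ the longest step is asymptotic to an explicit multiple of $a^{-3/2}$, whereas for $\beta>\sqrt3$ it is asymptotic to $\kappa(\beta)/a$ with $\kappa(\beta)>0$. The best constant over all dimensions is the length of the longest interval on which the kernel $e^{|t-\tau|}|t-\tau|^{-1/2}$ is positive semidefinite.

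## I. Introduction

Constructive finite-dimensional observer-based control of the 1D heat equation was developed in [1]. Large input delays were then compensated by classical predictors [2], [3] and by chains of sub-predictors [2], which originate in observer design for ODEs [4], [5]. Such chains have since been applied to semilinear heat equations [6] and to nonlinear retarded systems [7]. These works show that sufficiently long chains succeed. We know of no result for the heat equation that says how long a chain must be.

In the design of Katz and Fridman [2], the delay $r$ is cut into $M$ steps of length $h=r/M$. Each sub-predictor corrects $N_0+1$ modes by a scalar innovation, and further modes, up to index $N$, run in open loop. The corrected modes must include the slow ones, but nothing forbids correcting fast modes too. Does this lengthen the step, and by how much?

The error of one sub-predictor is governed by a quasipolynomial $P(s)+Q(s)e^{-hs}$, where $P$ is given and $Q$ is free. For one unstable pole $a$, the critical delay is $1/a$ under proportional feedback [8] and $2/a$ when derivative action is allowed [9]. The bounds of [10] concern one controller that works for all delays in $[0,h]$, so they do not cover a gain tuned to a known $h$. The closest work is that of Balogh, Boussaada, Insperger and Niculescu [11] on real-rooted $P$ (see [12] for a recent development). They obtain sufficient conditions by assigning one root of high multiplicity, and necessary conditions by differentiating the quasipolynomial.

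Here we derive a different necessary condition: the trace of the open-loop semigroup must be a positive semidefinite kernel on $[0,h]$, up to an error independent of the dimension. We then prove a converse in high dimension, for bounded real spectra with negative limiting mean, by spreading the assigned roots along a circle. With $a$ as in the abstract, the consequences are as follows.

- For every sensor, gain and number of corrected modes, $h<3/a$ (Theorem 1).
- Suppose that the sensor sees every mode, $r$ is fixed and $a\to\infty$. If only the slow modes are corrected, the least $M$ is asymptotic to a constant (about $0.147$) times $ra^{3/2}$. The order drops to $ra$ once the limiting ratio of corrected to slow modes exceeds $\sqrt3$. We identify the constants on both sides of this threshold, and the optimal one over all $N_0$ (Theorem 2).

The range below $\sqrt3$ is handled by the two devices of [11]. The trace condition, its converse and the range above $\sqrt3$ appear to be new. Throughout, $N$ may be as large as necessary, and we do not estimate it.

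*Notations and preliminaries:* The Neumann eigenvalues and eigenfunctions on $[0,1]$ are $\lambda_n=\pi^2n^2$, $\phi_0=1$ and $\phi_n=\sqrt2\cos(\pi nx)$. We write $\|\cdot\|$ for $L^2$ norms and $j_0\approx2.405$ for the first positive zero of the Bessel function $J_0$. For real $\theta\in L^1(0,h)$ and $f\in L^2(0,h)$, let
$$\mathcal E_\theta[f]=\int_0^h\!\!\int_0^h\theta(|t-\tau|)f(t)\overline{f(\tau)}\,dt\,d\tau .$$
We say that $\theta$ is *of positive type on* $[0,h]$ if $\mathcal E_\theta\ge0$. This notion is classical [13], and we use four standard facts.

- (F1) If $\theta$ is continuous and of positive type on $[0,h]$, then $[\theta(|t_i-t_j|)]\ge0$ for all $t_i\in[0,h]$.
- (F2) Let $\theta$ be defined on $(0,\infty)$, and let $\hat\theta$ be the Fourier transform of $\theta(|t|)$. Then $\mathcal E_\theta[f]=\frac1{2\pi}\int\hat\theta|\hat f|^2$. If $\hat\theta$ is nonnegative and integrable, multiplication by $\theta$ preserves positive type.
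- (F3) A nonnegative, convex, nonincreasing, integrable function on $(0,h]$ is of positive type on $[0,h]$ (Pólya's criterion).
- (F4) If a real Toeplitz matrix $[\mu_{|i-j|}]_{i,j=0}^m$ is positive definite, there is an even, continuous, positive $\varrho$ with $\int_{-\pi}^{\pi}e^{ij\alpha}\varrho(\alpha)\,d\alpha=\mu_j$ for $0\le j\le m$ (the Bernstein–Szegő density [14]).

## II. Step length vs number of corrected modes

The plant is
$$z_t=z_{xx}+qz,\quad z_x(0,t)=0,\quad z_x(1,t)=u(t-r),\quad y=\langle c,z\rangle, \tag{1}$$
where $r>0$ is known and $c\in L^2(0,1)$. Solutions are understood through their modes $z_n=\langle z,\phi_n\rangle$:
$$\dot z_n=(q-\lambda_n)z_n+b_nu(t-r),\qquad y=\sum_{n\ge0}c_nz_n, \tag{2}$$
with $b_n=\phi_n(1)\ne0$ and $c_n=\langle c,\phi_n\rangle$. Fix a decay rate $\delta\ge0$ and set
$$a=q+\delta>0,\qquad p_n=a-\lambda_n .$$
A mode is *slow* if $p_n\ge0$. We always take $N\ge N_0\ge\lfloor\sqrt a/\pi\rfloor$, so that $p_n<0$ for $n>N_0$. Let $(A_0,B_0,C_0)$ and $(A_1,B_1,C_1)$ be the diagonal realizations of the modes $0\le n\le N_0$ and $N_0<n\le N$ in (2). Choose $K_0$ so that $A_0-B_0K_0+\delta I$ is Hurwitz.

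With $h=r/M$, the controller of [2] is
$$\begin{aligned}
&\dot{\hat z}_i(t)=A_0\hat z_i(t)+B_0u(t-(i-1)h)+L_0[y_i(t)-C_0\hat z_i(t-h)],\quad 1\le i\le M,\\
&y_i=C_0\hat z_{i+1}\ \ (i<M),\qquad y_M=y-C_1\hat w,\\
&\dot{\hat w}(t)=A_1\hat w(t)+B_1u(t-r),\qquad u=-K_0\hat z_1,
\end{aligned}\tag{3}$$
where $L_0=\operatorname{col}\{l_n\}_{n=0}^{N_0}$. We allow arbitrary $z(\cdot,0)\in L^2$, arbitrary $\hat w(0)$, and continuous initial functions for $\hat z_i$ on $[-r,0]$. Let
$$\Delta(s)=\det(sI-A_0+L_0C_0e^{-hs}).$$
The following spectral version of the feasibility result in [2] reduces the problem to one sub-predictor.

**Proposition 1.** *Fix $M,N_0,K_0,L_0$ as above. All zeros of $\Delta$ lie in $\operatorname{Re}s<-\delta$ if and only if there is $\delta'>\delta$ such that, for all large $N$, every solution of (2), (3) is $O(e^{-\delta't})$ in norm.*

*Proof.* Put $x_i(t)=\hat z_i(t-(M-i+1)h)$ for $i\le M$, $x_{M+1}=\operatorname{col}\{z_n\}_{n=0}^{N_0}$, and $e_i=x_{i+1}-x_i$. Let
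$$\xi=y-C_0x_{M+1}-C_1\hat w,\qquad v(t)=u(t-r).$$
Set $\nu_i=C_0e_i$ for $i<M$, $\nu_M=C_0e_M+\xi$ and $\nu_{M+1}=0$. For $t\ge r$,
$$\begin{aligned}
&\dot e_i(t)=A_0e_i(t)-L_0\nu_i(t-h)+L_0\nu_{i+1}(t-h),\\
&\dot x_{M+1}=A_0x_{M+1}+B_0v,\qquad v=-K_0\Big(x_{M+1}-\sum_ie_i\Big).
\end{aligned}\tag{4}$$
This block triangular retarded system, with input $\xi$ and output $v$, does not depend on $N$. Its characteristic function is $\chi(s)=\det(sI-A_0+B_0K_0)\Delta(s)^M$. Moreover, $\xi=C_1\tilde w+\sum_{n>N}c_nz_n$, where the error $\tilde w$ of $\hat w$ obeys $\dot{\tilde w}=A_1\tilde w$.

Suppose that the zeros of $\Delta$ lie in $\operatorname{Re}s<-\delta$. Choose $\delta'\in(\delta,\lambda_{N_0+1}-q)$ so that those of $\chi$ lie in $\operatorname{Re}s<-\delta'$. Write $|f|_T=\sup_{r\le t\le T}e^{\delta't}|f(t)|$. Variation of constants in (4) and (2) gives
$$|v|_T\le D+\gamma|\xi|_T,\qquad |\xi|_T\le D+\varepsilon_N|v|_T,\qquad \varepsilon_N=\sum_{n>N}\frac{|b_nc_n|}{\lambda_n-q-\delta'} .$$
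Here $D$ is independent of $T$, and $\gamma$ is independent of $T$ and $N$. For large $N$ we have $\gamma\varepsilon_N<1$, so $v$, $\xi$ and the state of (4) are $O(e^{-\delta't})$. For $n>N_0$,
$$|z_n|_\infty\le e^{\delta'r}|z_n(r)|+\frac{|b_n|\,|v|_\infty}{\lambda_n-q-\delta'},$$
and these bounds are square summable. This proves the decay.

Conversely, let $\Delta(s_0)=0$ with $\operatorname{Re}s_0\ge-\delta$. Let $H$ be the transfer function of (4), so that $\chi H$ is entire, and let $G_N(s)=\sum_{n>N}b_nc_n/(s+\lambda_n-q)$. The closed-loop determinant $\chi(1-HG_N)$ tends to $\chi$ locally uniformly. By Hurwitz's theorem it has zeros $s_N\to s_0$. Each gives a solution with $\tilde w=0$ in which the state of (4) is a nonzero vector times $e^{s_Nt}$. Its real and imaginary parts rule out any fixed rate $\delta'>\delta$ for large $N$. ∎

Call $h>0$ *admissible for $N_0$* if some $L_0$ places all zeros of $\Delta$ in $\operatorname{Re}s<-\delta$. Let $h_*(a,N_0)$ be the supremum of these steps, and let $h_*(a)=\sup_{N_0}h_*(a,N_0)$. The *least chain length* is the least $M$ for which $r/M$ is admissible. Padding $L_0$ with zeros shows that admissibility persists when $N_0$ increases.

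We say that a real monic polynomial $P$ of degree $d$ *tolerates* $h$ if, for some real polynomial $Q$ with $\deg Q<d$,
$$F(s)=P(s)+Q(s)e^{-hs}\ne0\qquad\text{for }\operatorname{Re}s\ge0. \tag{5}$$
For $P=\prod_{n\le N_0}(s-p_n)$ we have
$$\Delta(s-\delta)=P(s)\Big(1+e^{\delta h}e^{-hs}\sum_{n\le N_0}\frac{l_nc_n}{s-p_n}\Big). \tag{6}$$
Hence this $P$ tolerates every admissible step. The converse holds if $c_n\ne0$ for $n\le N_0$, with $l_n=e^{-\delta h}Q(p_n)/(c_nP'(p_n))$. Dividing all roots of a polynomial by $\gamma>0$ multiplies the tolerated steps by $\gamma$.

### A. Bounds for every number of corrected modes

During the first $h$ units of time the feedback has not yet acted. The next lemma turns this into a constraint that does not involve $Q$.

**Lemma 1.** *Let (5) hold, and let $\theta(t)=\sum e^{pt}$, summed over the roots $p$ of $P$. Then*
$$\operatorname{Re}\frac{F'(s)}{F(s)}\ge-\frac h2\qquad\text{for }\operatorname{Re}s\ge0, \tag{7}$$
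$$h\|f\|^2+\mathcal E_\theta[f]\ge0\qquad\text{for }f\in L^2(0,h). \tag{8}$$

*Proof.* In $\operatorname{Re}s\ge0$, $|F|$ is bounded below by a positive multiple of $(1+|s|)^d$. Thus
$$U(s)=\frac{e^{-hs}F(-s)}{F(s)}=\frac{P(-s)e^{-hs}+Q(-s)}{F(s)}$$
is bounded and analytic there. Since $F$ is real, $|U|=1$ on the imaginary axis. By the Phragmén–Lindelöf principle, $|U|\le1$ in the half-plane. Therefore, with $Z=F'/F$,
$$0\ge\partial_x\ln|U(x+i\omega)|\big|_{x=0}=-h-2\operatorname{Re}Z(i\omega).$$
As $Z$ is analytic and $O(1/(1+|s|))$ in the half-plane, the minimum principle gives (7).

By the Paley–Wiener theorem, $Z$ is the Laplace transform of a real $\zeta\in L^2(0,\infty)$. For large $\operatorname{Re}s$,
$$Z-\frac{P'}P=e^{-hs}\,\frac{(Q'-hQ)P-P'Q}{FP}=e^{-hs}O(1/|s|).$$
Since $P'/P$ is the Laplace transform of $\theta$, it follows that $\zeta=\theta$ a.e. on $(0,h)$. Finally, $\hat\zeta(\omega)=2\operatorname{Re}Z(i\omega)\ge-h$, and (F2) yields (8). ∎

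We test (8) with $f(t)=t-h/2$. Its autocorrelation at lag $ht$, $0\le t\le1$, is $\|f\|^2g(t)$, where
$$g(t)=1-3t+2t^3=(1-t)(1-2t-2t^2).$$
Every admissible $h$ therefore satisfies
$$1+2\sum_{n\le N_0}\mathcal I(p_nh)\ge0,\qquad \mathcal I(x)=\int_0^1g(t)e^{xt}dt. \tag{9}$$
Let $G(t)=\frac12t(1-t)^2(2+t)$. Then $G'=g$, $0\le G(t)\le t$ on $[0,1]$, and $\int_0^1G=1/10$. Integration by parts gives
$$\mathcal I(x)=-x\int_0^1G(t)e^{xt}dt=-\frac{3(x-2)^2e^x+x^3+3x^2-12}{x^4}. \tag{10}$$
Consequently $\mathcal I$ is decreasing and concave on $[0,\infty)$, and
$$\mathcal I(x)\le-\frac x{10}\quad(x\in\mathbb R),\qquad 0\le\mathcal I(-x)\le\frac1x\quad(x>0). \tag{11}$$
The first inequality and (9) give $h\sum_{n\le N_0}p_n\le5$. The second allows us to extend the sum in (9) to all $n\ge0$.

*A bound for all $a$.* By Poisson summation,
$$\sum_{n\ge0}e^{-\lambda_nht}=\frac12+\frac{W(t)}{\sqrt t},\qquad W(t)=\frac1{2\sqrt{\pi h}}\sum_{j\in\mathbb Z}e^{-j^2/(ht)} .$$
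The function $W$ is positive and increasing. The function $g$ changes sign once in $(0,1)$, from plus to minus, at a point $t_0$. Thus $gW\le W(t_0)g$, and
$$\sum_{n\ge0}\mathcal I(p_nh)\le\tfrac12\mathcal I(ah)+W(t_0)\mathcal J(ah), \tag{12}$$
where
$$\mathcal J(x)=\int_0^1\frac{g(t)e^{xt}}{\sqrt t}\,dt=\sum_{k\ge0}\frac{3(\frac12-k)}{(k+\frac12)(k+\frac32)(k+\frac72)}\,\frac{x^k}{k!}.$$
The constant term is $4/7<0.5715$, and all other coefficients are negative. At $x=2.1$ the terms with $1\le k\le7$ add up to less than $-0.572$. Hence
$$\mathcal J(x)<0\qquad\text{for }x\ge2.1. \tag{13}$$
If $ah\ge3$, then (9), (12) and (13) imply $1+\mathcal I(3)\ge0$. But $\mathcal I(3)=-(e^3+14)/27<-1$. So $ah<3$.

*One slow mode.* Let $a<\pi^2$ and $\Sigma(a)=\sum_{n\ge1}(\lambda_n-a)^{-1}$. By (9) and (11),
$$1+2\mathcal I(ah)+2\Sigma(a)/h\ge0. \tag{14}$$
From (10), $\mathcal I(2)=\mathcal I'(2)=-1/2$, so concavity gives $2\mathcal I(x)\le1-x$ for $x\ge0$. Thus $ah-2\le2\Sigma(a)/h$, which implies $h\le2/a+\Sigma(a)$.

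In the other direction, one fast mode can supply the derivative action of [9]. Consider
$$F_\infty(s)=s-a+k(s+b)e^{-hs},\qquad 0<k<1,\quad b>a/k.$$
Its zeros in $\operatorname{Re}s\ge0$ lie in the compact set $\Omega=\{\operatorname{Re}s\ge0:\ |s-a|\le k|s+b|\}$. There are none for $h=0$. As $h$ grows, they can enter only at $\pm i\omega_c$, where $\omega_c^2=(k^2b^2-a^2)/(1-k^2)$, and not before
$$h_c=\frac{\arctan(\omega_c/a)+\arctan(\omega_c/b)}{\omega_c}.$$
As $b\downarrow a/k$, we have $h_c\to(1+k)/a$. For any $h<2/a$ we can therefore make $F_\infty$ zero-free in $\operatorname{Re}s\ge0$.

Now replace $k$ by $k\lambda/(s+\lambda)$, with $\lambda>0$. Right half-plane zeros still lie in $\Omega$, where the new function tends uniformly to $F_\infty$ as $\lambda\to\infty$. Hence $(s-a)(s+\lambda)$ tolerates $h$ for all large $\lambda$. If $c_0\ne0$, take $\lambda=\lambda_n-a$ with $n$ large and $c_n\neq0$, and use only the gains $l_0,l_n$ in (6). We have proved the following.

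**Theorem 1.** *Let $a>0$ and $c\in L^2(0,1)$.*

*(i) Every step that is admissible for $N_0$ satisfies $h<3/a$ and $h\operatorname{tr}(A_0+\delta I)\le5$. In particular, the least chain length exceeds $ar/3$ for every $N_0$.*

*(ii) Let $a<\pi^2$, $c_0\ne0$, and $c_n\ne0$ for infinitely many $n$. Then every $h<2/a$ is admissible for some $N_0$, and*
$$\frac2a\le h_*(a)\le\frac2a+\sum_{n\ge1}\frac1{\pi^2n^2-a}.$$

### B. Sharp asymptotics for a large reaction coefficient

When there are many modes, the first term of (8) is negligible, and the trace must be essentially of positive type. We now prove a converse. The first lemma rests on an integral factorization of the kind used in [11].

**Lemma 2.** *Let $P=\prod(s-p_n)$ and $\Pi=\prod(s-s_n)$ be real polynomials of degree $d$, with $\Pi$ Hurwitz. Let $\psi$ be the inverse Laplace transform of $P/\Pi-1$. If $\int_0^\eta|\psi|<1$, then $P$ tolerates every $h\in(0,\eta]$. This is the case if*
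$$\int_0^\eta\Big|\sum e^{s_nt}-\sum e^{p_nt}\Big|\frac{dt}t<\ln2. \tag{15}$$

*Proof.* The function $\psi(\cdot+h)$ solves the linear ODE with characteristic polynomial $\Pi$. Its Laplace transform is therefore $-Q/\Pi$, with $Q$ real and $\deg Q<d$. Splitting the transform of $\psi$ at $t=h$ gives
$$P(s)+Q(s)e^{-hs}=\Pi(s)\Big(1+\int_0^h\psi(t)e^{-st}dt\Big).$$
Neither factor vanishes in $\operatorname{Re}s\ge0$.

Next let $E(t)=(\sum e^{s_nt}-\sum e^{p_nt})/t$. By Frullani's integral, its Laplace transform is $\ln(P/\Pi)$ for large real $s$. Thus $\psi=\sum_{j\ge1}E^{*j}/j!$, where $*$ denotes convolution on $[0,\infty)$. Hence $\int_0^\eta|\psi|\le\exp(\int_0^\eta|E|)-1$. ∎

The second lemma shows that positive type survives small perturbations on a shorter interval.

**Lemma 3.** *Let $\theta\in C^2[0,\eta_1]$ be of positive type on $[0,\eta_1]$, with $\theta'(0)<0$, and let $0<\eta'<\eta_1$. Then every real function close enough to $\theta$ in $C^2[0,\eta']$ is of positive type on $[0,\eta']$.*

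*Proof.* Real test functions suffice. For $f\in L^2(0,\eta)$ put $\Phi(t)=\int_0^tf$ and $b=\Phi(\eta)$. For $\vartheta\in C^2[0,\eta]$, integration by parts gives
$$\mathcal E_\vartheta[f]=\vartheta(0)b^2+2b\int_0^\eta\vartheta'(\eta-t)\Phi(t)\,dt-2\vartheta'(0)\|\Phi\|^2-\mathcal E_{\vartheta''}[\Phi].$$
The pairs $(b,\Phi)$ are dense in $\mathcal H_\eta=\mathbb R\times L^2(0,\eta)$. The form thus extends to $\mathcal H_\eta$, with norm at most a constant times $\|\vartheta\|_{C^2}$. For $\vartheta=\theta$ and $\eta\le\eta_1$, it is represented by a nonnegative operator $\mathcal T_\eta$ equal to $-2\theta'(0)I$ plus a compact operator. In particular, $\ker\mathcal T_{\eta_1}$ is finite-dimensional.

Identify $(b,\Phi)$ with the compactly supported distribution $f=\Phi'$, where $\Phi$ is continued by $0$ to the left and by $b$ to the right. Suppose that $0\ne f\in\ker\mathcal T_{\eta'}$. The shifts $f(\cdot-\tau)$, $0\le\tau\le\eta_1-\eta'$, belong to $\mathcal H_{\eta_1}$, and the form vanishes on them. By nonnegativity they lie in $\ker\mathcal T_{\eta_1}$. But their Fourier transforms $e^{-i\omega\tau}\hat f(\omega)$ are linearly independent, a contradiction.

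So $\mathcal T_{\eta'}$ is injective, and hence coercive by the Fredholm alternative. Coercivity persists under small $C^2$ perturbations. ∎

**Proposition 2.** *Consider a sequence of monic polynomials $P$ of degrees $d\to\infty$, with real roots $p_1,\dots,p_d$ in a fixed interval $[-B,B]$. Suppose that $\frac1d\sum e^{p_nt}\to\theta(t)$ in $C^2[0,\eta_1]$, where $\theta'(0)<0$ and $\theta$ is of positive type on $[0,\eta_1]$. Let $0<\eta<\eta_1$. Then, for all large $d$, $P$ tolerates every $h\in(0,\eta]$.*

*Proof.* We construct nodes $s_n$ that satisfy (15). Fix $\eta'\in(\eta,\eta_1)$ and set
$$R=d^{1/4},\qquad m=\lfloor R\eta'\rfloor,\qquad w_n=1+p_n/R,\qquad \mu_j=\sum_nw_n^j .$$

*Step 1: a density on a circle.* Since $R\ln w_n=p_n+O(1/R)$ uniformly, the functions $\theta_d(t)=\frac1d\sum w_n^{Rt}$ tend to $\theta$ in $C^2[0,\eta']$. By Lemma 3 there is $\varepsilon>0$ such that $\theta_d(t)-\varepsilon e^{-t}$ is of positive type on $[0,\eta']$ for large $d$. Applying (F1) at the points $j/R$ gives
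$$[\mu_{|i-j|}]_{i,j=0}^m\ge\varepsilon d\,[e^{-|i-j|/R}]_{i,j=0}^m\ge\varepsilon d\tanh\!\Big(\frac1{2R}\Big)I>\rho I,\qquad\rho=\frac{\varepsilon d}{4R}.$$
The middle inequality uses the minimum of the Poisson kernel, which is the symbol of that Toeplitz matrix. Apply (F4) to $[\mu_{|i-j|}]-\rho I$ and add the constant $\rho/(2\pi)$. We obtain an even continuous $\varrho\ge\rho/(2\pi)$ with
$$\int_{-\pi}^\pi e^{ij\alpha}\varrho(\alpha)\,d\alpha=\mu_j,\qquad0\le j\le m. \tag{16}$$
Its total mass is $\mu_0=d$.

*Step 2: the density reproduces the trace.* Let $s(\alpha)=R(e^{i\alpha}-1)$. Use the expansion
$$e^{R(w-1)t}=e^{-Rt}\sum_{j\ge0}\frac{(Rt)^jw^j}{j!}$$
at $w=e^{i\alpha}$ and at $w=w_n$. By (16), the terms with $j\le m$ cancel. Put $\gamma=\eta'/\eta>1$, so that $\gamma^{\,j-R\eta'}\ge1$ for $j>m$. For $0\le t\le\eta$,
$$\begin{aligned}
\Big|\int e^{s(\alpha)t}\varrho\,d\alpha-\sum e^{p_nt}\Big|
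&\le2d\,e^{-Rt}\sum_{j>m}\frac{((R+B)t)^j}{j!}\\
&\le2d\,\gamma^{-R\eta'}e^{-Rt}\big(e^{\gamma(R+B)t}-1\big)\\
&\le2d\,\gamma(R+B)e^{B\eta'}e^{-c_*R}\,t,
\end{aligned}\tag{17}$$
where $c_*=\eta(\gamma\ln\gamma-\gamma+1)>0$.

*Step 3: unit masses.* We replace pieces of mass one by their centroids, a device familiar from the approximation of subharmonic functions [15]. Split $[-\pi,\pi]$ into $d$ consecutive intervals $\Gamma_n$ of $\varrho$-mass one. Their lengths satisfy $\ell_n\le2\pi/\rho$. Put $s_n=\int_{\Gamma_n}s(\alpha)\varrho\,d\alpha$.

Then $\operatorname{Re}s_n<0$, and the nodes are symmetric under conjugation because $\varrho$ is even. On $\Gamma_n$ we have $|s(\alpha)-s_n|\le R\ell_n$. Expand $e^{st}$ about $s_n$. The linear term integrates to zero, and the second derivative has modulus at most $t^2$ in the left half-plane. Hence
$$\Big|\int e^{s(\alpha)t}\varrho\,d\alpha-\sum e^{s_nt}\Big|\le\frac{t^2R^2}2\sum\ell_n^2\le\frac{2\pi^2R^2t^2}{\rho}=\frac{8\pi^2t^2}{\varepsilon d^{1/4}}. \tag{18}$$
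By (17) and (18), the integral in (15) tends to zero. Lemma 2 completes the proof. ∎

For the heat equation the limiting traces are
$$\theta_\beta(t)=\int_0^\beta e^{(1-x^2)t}dx,\qquad\theta_\infty(t)=\frac{\sqrt\pi}2\,\frac{e^t}{\sqrt t}.$$
For finite $\beta$, the derivative $\theta_\beta'(0)=\beta-\beta^3/3$ is negative exactly when $\beta>\sqrt3$. For $\sqrt3<\beta\le\infty$ define
$$\kappa(\beta)=\sup\{\eta:\ \theta_\beta\text{ is of positive type on }[0,\eta]\},\qquad\kappa=\kappa(\infty). \tag{19}$$

**Lemma 4.** *The function $\kappa(\beta)$ is positive and nondecreasing, $1/2\le\kappa\le2.1$, and $\kappa(\beta)\to\kappa$ as $\beta\to\infty$.*

*Proof.* Increasing $\beta$ adds decaying exponentials, which are of positive type. This gives monotonicity. By (F3), $\kappa(\beta)$ is at least the minimizer of the convex function $\theta_\beta$. This minimizer is positive, and it equals $1/2$ for $\beta=\infty$. The linear test function and (13) give $\kappa\le2.1$.

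For the limit, let $\eta<\eta'<\kappa$ and choose $\gamma>1$ with $\gamma\eta'<\kappa$. By scaling, $e^{\gamma t}t^{-1/2}$ is of positive type on $[0,\eta']$. With $\varepsilon=1-1/\gamma$, the function $e^{-(\gamma-1)|t|}-\varepsilon e^{-\gamma|t|}$ has the Fourier transform
$$\frac{2(\gamma-1)}{(\gamma-1)^2+\omega^2}-\frac{2(\gamma-1)}{\gamma^2+\omega^2}\ge0.$$
Multiplying the two functions shows that $\theta_\infty-\varepsilon\frac{\sqrt\pi}2t^{-1/2}$ is of positive type on $[0,\eta']$.

Let $V_\beta=\theta_\beta-\theta_1$. Then
$$\hat V_\beta(\omega)=\int_0^{\beta^2-1}\frac{x}{x^2+\omega^2}\,\frac{dx}{\sqrt{1+x}}\le\frac\pi{\sqrt{2|\omega|}},$$
and the right side is the transform of $\frac{\sqrt\pi}2|t|^{-1/2}$. Therefore $\theta_1+(1-\varepsilon)V_\infty$ is also of positive type on $[0,\eta']$.

Choose a compactly supported $Y\in C^2[0,\infty)$ equal to $\theta_1$ on $[0,\eta']$, so that $\hat Y=O(1/(1+\omega^2))$. For $f\in L^2(0,\eta)$ and $0<\tau\le\eta'-\eta$, test with $f*\mathbf 1_{[0,\tau]}/\tau$. This gives
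$$\int S\big(\hat Y+(1-\varepsilon)\hat V_\infty\big)|\hat f|^2d\omega\ge0,\qquad S(\omega)=\Big(\frac{\sin(\tau\omega/2)}{\tau\omega/2}\Big)^2.$$
Thus $\theta_\beta$ is of positive type on $[0,\eta]$ provided that, for all $\omega\ne0$,
$$(1-S)|\hat Y|\le\tfrac\varepsilon2\hat V_\beta,\qquad(1-\varepsilon)S\hat V_\infty\le\big(1-\tfrac\varepsilon2\big)\hat V_\beta. \tag{20}$$

The limit of $\omega^2\hat V_\beta(\omega)$ as $\omega\to\infty$ grows without bound with $\beta$. Fix $\beta_0$ such that $|\hat Y|\le\frac\varepsilon2\hat V_{\beta_0}$ for large $|\omega|$. On bounded sets $\hat V_{\beta_0}$ is bounded away from zero. Hence a small $\tau$ secures the first inequality in (20) for all $\beta\ge\beta_0$.

For this $\tau$ we have $S\hat V_\infty=O(|\omega|^{-5/2})$. The second inequality therefore holds outside a bounded set that is independent of $\beta\ge\beta_0$. On that set it holds for large $\beta$, because $\hat V_\infty-\hat V_\beta\to0$ uniformly. ∎

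We return to (1). Assume that $c_n\ne0$ for all $n$, and let
$$a\to\infty,\qquad \beta_a:=\pi N_0/\sqrt a\to\beta\in[1,\infty]. \tag{21}$$
Thus $\beta$ is the limiting ratio of corrected modes to slow modes. Write $d=N_0+1$.

*Lower bound for $\beta>\sqrt3$.* Divide the roots by $a$, so that the step becomes $ah$ and the trace becomes
$$\Theta_a(t)=\sum_{n\le N_0}e^{(1-\lambda_n/a)t}.$$
For finite $\beta$ the scaled roots are bounded, and the Riemann sums $\Theta_a/d$ tend to $\theta_\beta/\beta$ in $C^2$ on compact intervals. Let $\eta<\kappa(\beta)$. By Proposition 2 and (6), every $h\le\eta/a$ is admissible for large $a$. For $\beta=\infty$, use Lemma 4 to choose a finite $\beta'$ with $\kappa(\beta')>\eta$, and pad the resulting gain with zeros.

*Upper bound for $\beta>\sqrt3$.* Let $\eta>\kappa(\beta)$ and choose $f\in L^2(0,\eta)$ with $\mathcal E_{\theta_\beta}[f]<0$. Suppose that some $h\ge\eta/a$ is admissible. Lemma 1 and the bound $ah<3$ give
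$$3\|f\|^2+\mathcal E_{\Theta_a}[f]\ge0. \tag{22}$$
Comparing a monotone sum with its integral yields $|\frac\pi{\sqrt a}\Theta_a(t)-\theta_{\beta_a}(t)|\le\frac\pi{\sqrt a}e^t$. Hence $\frac\pi{\sqrt a}\Theta_a\to\theta_\beta$ in $L^1(0,\eta)$, also when $\beta=\infty$. It follows that $\mathcal E_{\Theta_a}[f]\to-\infty$, so (22) fails for large $a$.

*The case $\beta<\sqrt3$.* Here we follow the method of [11]. We have
$$T:=\sum_{n\le N_0}p_n\sim\frac{\beta(3-\beta^2)}{3\pi}\,a^{3/2}.$$
Let $P$ have the scaled roots $\tilde p_n=p_n/T$, so that the step is $\eta=hT$. Then $\sum\tilde p_n=1$, $\sum|\tilde p_n|\le C$ and $\max|\tilde p_n|\to0$. Consequently $\prod(1+\tilde p_nw)\to e^w$ locally uniformly. The elementary symmetric functions thus satisfy $\sigma_j(\tilde p)\to1/j!$ and $|\sigma_j(\tilde p)|\le C^j/j!$.

For $\Pi=s^d$, the function $\psi$ of Lemma 2 is
$$\psi(t)=\sum_{j\ge1}(-1)^j\sigma_j(\tilde p)\frac{t^{j-1}}{(j-1)!}\ \longrightarrow\ \frac d{dt}J_0(2\sqrt t),$$
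with locally uniform convergence. On $[0,j_0^2/4]$ the function $J_0(2\sqrt t)$ decreases from $1$ to $0$. So $\int_0^\eta|\psi|<1$ for fixed $\eta<j_0^2/4$ and large $a$. This remains true for $\Pi=(s+\varepsilon)^d$ with $\varepsilon=\varepsilon(a)>0$ small. By Lemma 2, every $h\le\eta/T$ is admissible.

Conversely, let $P$ tolerate $\eta$, with $F$ as in (5). Theorem 1 gives $\eta\le5$. By (7), the logarithmic derivative of $e^{\eta s}F=Pe^{\eta s}+Q$ has positive real part in $\operatorname{Re}s\ge0$. Its derivative $(P'+\eta P)e^{\eta s}+Q'$ is therefore zero-free there, and it has the same form up to a constant factor. After $d$ differentiations $Q$ has disappeared, and we obtain
$$0<\frac1{d!}(\partial_s+\eta)^dP(s)=\sum_{j=0}^d\frac{\eta^j}{j!}\,\sigma_j(s-\tilde p_0,\dots,s-\tilde p_{N_0}),\qquad s\ge0.$$
Take $s=x/d$ with $0\le x\le1$, so that the arguments of $\sigma_j$ add up to $x-1$. If $\eta\to\bar\eta$ along a subsequence, the right side tends to $J_0(2\sqrt{\bar\eta(1-x)})$. This must be nonnegative for all $x\in[0,1]$, so $\bar\eta\le j_0^2/4$.

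These three arguments establish the main result.

**Theorem 2.** *Assume that $c_n\ne0$ for all $n$, and let $a$ and $N_0$ satisfy (21).*

*(i) If $1\le\beta<\sqrt3$, then*
$$h_*(a,N_0)\sim\frac{3\pi j_0^2}{4\beta(3-\beta^2)}\,a^{-3/2}.$$

*(ii) If $\sqrt3<\beta\le\infty$, then, with $\kappa(\beta)$ given by (19),*
$$h_*(a,N_0)\sim\frac{\kappa(\beta)}a .$$

*In both cases, for each $\varepsilon>0$ and all large $a$, every step up to $(1-\varepsilon)h_*(a,N_0)$ is admissible. For fixed $r>0$, the least chain length is thus asymptotic to $r/h_*(a,N_0)$.*

*When $N_0$ is free, $h_*(a)\sim\kappa/a$, and for fixed $r$ the least chain length is asymptotic to $ar/\kappa$.*

For the last statement, use monotonicity in $N_0$ to choose $N_0\ge a$ with $h_*(a,N_0)\ge h_*(a)-a^{-2}$, and apply (ii) with $\beta=\infty$.

**Remark 1.** By Lemma 4, a fixed multiple of the number of slow modes brings the step within any prescribed fraction of the optimum, for large $a$. The chain then has $O(ra^{3/2})$ states in total. If only the slow modes are corrected, it needs a number of states of order $ra^2$. Enlarging each sub-predictor therefore makes the chain smaller.

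**Remark 2.** Any fixed number $k$ of scalar innovations leaves the optimal constant $\kappa$ unchanged. A gain matrix of rank $k$ leads to $F=P+\sum_{j=1}^kQ_je^{-jhs}$ with $\deg Q_j<d$. Taking $U=e^{-khs}F(-s)/F(s)$ in Lemma 1 gives (8) with $kh\|f\|^2$ as its first term. By (12) and (13), either $ah<2.1$ or $k+\mathcal I(ah)\ge0$. So $ah$ is bounded, and the argument around (22) applies. Gains of unbounded rank are not covered.

**Remark 3.** The theorems also determine the delay tolerated by a memoryless state feedback $u=-\langle k,z\rangle$ in (1), with $k\in L^2(0,1)$. For finitely many nonzero $k_n$, the characteristic function is (6) with $h=r$ and with $k_nb_n$ in place of $l_nc_n$. For general $k$, the function
$$\prod_{p_n\ge0}\frac{s-p_n}{s+1}\Big(1+e^{\delta r}e^{-rs}\sum_{n\ge0}\frac{k_nb_n}{s-p_n}\Big)$$
tends to $1$ at infinity in $\operatorname{Re}s\ge0$, and is the uniform limit there of its truncations. If it is zero-free, so is a truncation. Since all $b_n\ne0$, the supremum of the delays for which such a feedback can place the spectrum in $\operatorname{Re}s<-\delta$ is asymptotic to $\kappa/a$ as $a\to\infty$.

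### C. Numerical example

We take the data of [2]: $q=3$, $\delta=0.1$, and $c$ the indicator function of $[0.3,0.6]$. Then $a=3.1$ and $c_0=0.3$. Infinitely many $c_n$ are nonzero, so Theorem 1(ii) applies, with $\Sigma(a)<0.216$.

For $N_0=0$, a step is admissible exactly when $h<1/a\approx0.323$ [8]. With $N_0$ free, every $h\le0.645$ is admissible and no $h\ge0.862$ is. The step $h=0.8$ is excluded by (14), because $\mathcal I(2.48)<-0.79$ and $1-1.58+0.54<0$.

These facts determine the least chain length for each delay listed in [2], as shown in Table I. The values from [2] were obtained from LMIs with fixed gains and $N+M\le110$. The other two rows allow any gain and any sufficiently large $N$.

| $r$ | 0.2 | 0.4 | 0.6 | 0.8 | 1 | 1.1 | 1.2 |
|---|---|---|---|---|---|---|---|
| $M$ in [2] | 1 | 4 | 7 | 10 | 12 | 13 | 18 |
| least $M$, $N_0=0$ | 1 | 2 | 2 | 3 | 4 | 4 | 4 |
| least $M$, $N_0$ free | 1 | 1 | 1 | 2 | 2 | 2 | 2 |

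*Table I. Chain lengths for $a=3.1$.*

Lemma 4 proves that $1/2\le\kappa\le2.1$. For a numerical estimate, rescale the interval to $[-1,1]$ and apply the Ritz method. The test function $x(1-x^2)^{-1/4}$ gives $2.069$, and adding $x^3(1-x^2)^{-1/4}$ gives $2.068$. This suggests $\kappa\approx2.07$, a value that is neither certified nor used in the proofs. With it, Theorem 2 compares $M\approx0.147\,ra^{3/2}$ for the smallest $N_0$ with $M\approx0.48\,ra$ for the best one. The saving is roughly a factor equal to the number of slow modes.

## III. Conclusion

For the 1D heat equation, a sub-predictor with a scalar innovation cannot bridge a delay of $3/a$, however many modes it corrects. For a sensor that sees all modes and $a\to\infty$, positivity of the heat trace determines the optimal step to leading order. The order of the step changes from $a^{-3/2}$ to $a^{-1}$ when the ratio of corrected to slow modes passes $\sqrt3$. We have not treated the borderline ratio $\sqrt3$, the size of the gains, or the number $N$ of open-loop modes that a nearly optimal chain requires.
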